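# The best work exponent of the variable sample size spectral projected gradient method at an interior solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Spectral Projected Gradient method of Krejić and Krklec Jerinkić selects its sample size by matching the standard error of the objective with the predicted decrease. Its authors leave open which sample should be used for the gradient difference in the spectral coefficient. We study this question through the work exponent $\kappa$, the smallest number such that the error after $W$ sampled gradients is at most $W^{-1/\kappa+o(1)}$. The problems are smooth and strongly convex, with an interior solution and bounded, nondegenerate noise. The results hold almost surely from every starting point.

In dimension at least two, no nonanticipative choice of the safeguarded coefficient gives $\kappa<2\sqrt2$, so the Monte Carlo exponent $2$ is out of reach. If the Hessian at the solution is not a multiple of the identity, every consistent spectral coefficient gives $\kappa\ge4$. If it is a multiple of the identity, the two samples proposed by the authors give $\kappa>2\sqrt2$ and $\kappa\ge2.955\ldots$, respectively. In the same case a small independent sample of suitable size gives exactly $2\sqrt2$, provided that the sampled curvature has positive variance.

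**Key words:** spectral projected gradient, sample average approximation, variable sample size, order of convergence, lower bounds

## 1 Introduction

We are concerned with the cost of solving

$$\min f(x)=\mathbb E[F(x,\xi)]\quad\text{subject to }x\in\Omega, \tag{1}$$

over a compact convex set $\Omega\subset\mathbb R^n$, by means of the Sample Average Approximations

$$f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi^i).$$

Krejić and Krklec Jerinkić [13] apply the Spectral Projected Gradient (SPG) method of Birgin et al. [7] to $f_{N_k}$. Following an idea of Bastin et al. [4], they choose $N_{k+1}$ so that the precision of the approximation matches the decrease predicted at iteration $k$. They prove that $N_k\to\infty$ and that some accumulation point is almost surely stationary. Their evidence for efficiency is numerical.

The spectral coefficient of Barzilai and Borwein [3] needs a difference $y_k$ of two gradients. Two candidates appear in [13]. One evaluates both gradients on the intersection of consecutive samples, and the other uses the two samples as they are. The first is preferred on empirical grounds, and the best choice is described as unsolved. Common samples were advocated by Schraudolph et al. [15], overlaps by Berahas et al. [6], and a separate curvature sample by Byrd et al. [9]. Bellavia et al. [5] keep one subsample for several spectral steps. We know of no result that separates such choices by their exact rates or shows one of them to be optimal.

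Work estimates are of two kinds. For prescribed sample sizes, a linearly convergent method with suitable geometric growth reaches the Monte Carlo rate $W^{-1/2}$, see Byrd et al. [8]. Pasupathy et al. [14], the closest earlier work, characterize efficient prescribed schedules, including those for superlinear recursions. Atenas et al. [2] give rates for nonconvex problems under polynomial growth. For adaptive sample sizes there are upper complexity bounds, such as those of Dzahini et al. [11] for trust region methods. These results do not cover the feedback in [13], where the spectral coefficient determines the next sample size, which in turn limits the accuracy of later steps.

We determine how efficient this feedback can be made. Let $H$ be the Hessian at the solution and $d$ the number of its distinct eigenvalues. Under the assumptions of Section 2, the work exponent satisfies the following almost surely. Here $\rho=1.3532\ldots$ is the real root of $\rho^3-\rho^2+\rho=2$.

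| Choice of coefficient | $H$ a multiple of $I$ | Any other $H$ |
|---|---|---|
| Any nonanticipative rule, $n\ge2$ | $\kappa\ge2\sqrt2$ | $\kappa\ge2^{2-1/d}$ |
| Intersection of the samples | $\kappa>2\sqrt2$ | $\kappa\ge4$ |
| Two different samples | $\kappa=4/\rho$ or $\kappa\ge4$ | $\kappa\ge4$ |
| Small independent sample | $\kappa=2\sqrt2$, if the sampled curvature has positive variance | $\kappa\ge4$ |

The lower bounds hold for each individual problem. The first row applies even to rules that know the solution.

The number $2\sqrt2$ has a simple origin. If $e_k$ is the error, the gradient at $x_k$ is computed from about $\|e_{k-1}\|^{-4}$ samples. This is wasteful unless $e_k$ is much smaller than $e_{k-1}$. On the other hand, the noise keeps $\|e_{k+1}\|$ above roughly $\|e_{k-1}\|^2$. Thus the orders of two consecutive steps have product at most $2$, and the slower step sets the exponent. The best case is that both orders equal $\sqrt2$. A deliberately small curvature sample enforces this balance.

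Section 2 contains the assumptions, and Section 3 the algorithms. The results are proved in Section 4 and applied to least squares in Section 5. Section 6 concludes. We write a.s. for almost surely.

## 2 Preliminaries

The sample $\xi^1,\xi^2,\ldots$ is i.i.d. and is used cumulatively. Let $\sigma^2(x)$ be the variance of $F(x,\xi)$. The precision measure is the one implemented in [13],

$$\nu(x,N)=z\,\frac{\hat\sigma(x,N)}{\sqrt N},\qquad \hat\sigma^2(x,N)=\frac1{N-1}\sum_{i=1}^N\big(F(x,\xi^i)-f_N(x)\big)^2,$$

with a fixed $z>0$. The initial sample size is $N_0'\ge2$.

**Assumption A1.** The function $F(\cdot,\xi)$ is $C^3$ near $\Omega$. It and its derivatives up to order three are bounded on $\Omega$ by a constant $K$ independent of $\xi$.

**Assumption A2.** The function $f$ is strongly convex on $\Omega$, and its minimizer $x^*$ is an interior point. We write $H=\nabla^2f(x^*)$.

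**Assumption A3.** The covariance matrix $\Sigma$ of $\nabla F(x^*,\xi)$ is positive definite, and $\min_{x\in\Omega}\hat\sigma(x,N_0')>0$ a.s.

The last condition is Assumption A4 of [13] for this $\nu$.

**Assumption A4.** The eigenvalues of $H$ lie in $(1/\alpha_{\max},1/\alpha_{\min})$. The line search parameters satisfy $\beta\in(0,1)$ and $\eta\in(0,1/2)$. The tolerances $\varepsilon_k>0$ are fixed in advance or determined by the initial sample. They are summable, and $\ln(1/\varepsilon_k)=O(k)$.

The tolerances of order $k^{-1.1}$ used in [13] qualify.

**Notation.** Positive constants $c,C$ may change from line to line. Unless stated otherwise they may depend on the sample path, but never on $k$, $N$ or $x$. We write $a_k\asymp b_k$ if $ca_k\le b_k\le Ca_k$. For a nonzero vector $v$ we put $\hat v=v/\|v\|$.

We use three classical facts.

- Hoeffding's inequality [12]: the average of $m$ i.i.d. variables bounded by $K$ differs from its mean by more than $t$ with probability at most $2\exp(-mt^2/2K^2)$.
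- The Berry–Esseen theorem [10]: if their variance is also bounded away from zero, the distribution function of their standardized sum is uniformly within $O(m^{-1/2})$ of the normal distribution function $\Phi$.
- The conditional Borel–Cantelli lemma [10]: adapted events occur infinitely often a.s. on the set where their conditional probabilities have infinite sum.

Hoeffding's inequality on a $1/N$-net of $\Omega$, together with the Borel–Cantelli lemma, shows that a.s., for all $x\in\Omega$ and $N\ge2$,

$$|f_N(x)-f(x)|+\|\nabla f_N(x)-\nabla f(x)\|+\|\nabla^2f_N(x)-\nabla^2f(x)\|+|\hat\sigma(x,N)-\sigma(x)|\le C\sqrt{\frac{\ln N}{N}}. \tag{2}$$

Here we used that $\sigma$ is continuous and, by A3, positive. In the same way, the sums $S_N=\sum_{i\le N}\nabla F(x^*,\xi^i)$ a.s. satisfy

$$\|S_M-S_N\|\le CN^{2/5}\qquad\text{for }N\le M\le N+3N^{2/3}. \tag{3}$$

Since $(N-1)\hat\sigma^2(x,N)$ is nondecreasing in $N$, A3 and (2) also give

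$$cN^{-1/2}\le\nu(x,N)\le CN^{-1/2},\qquad x\in\Omega,\ N\ge N_0'. \tag{4}$$

## 3 Algorithms

We restate the method of [13], leaving the coefficient $\alpha_k$ open. The sample size on entering iteration $k$ is $N_k'$, and the size actually used is $N_k$.

**Algorithm 1**

Take $x_0\in\Omega$ and $N_0^{\min}=N_0'$. For $k=0,1,\ldots$ perform the following steps.

**Step 1.** Set $N_k=N_k'$. If $x_k$ is stationary for $f_{N_k}$ on $\Omega$, raise $N_k$ by one until this is no longer so, and reset $N_k^{\min}=N_k$. Put $g_k=\nabla f_{N_k}(x_k)$.

**Step 2.** Choose $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and put $p_k=P_\Omega(x_k-\alpha_kg_k)-x_k$.

**Step 3.** Let $\lambda_k$ be the largest of $1,\beta,\beta^2,\ldots$ for which
$$f_{N_k}(x_k+\lambda_kp_k)\le f_{N_k}(x_k)+\eta\lambda_kp_k^Tg_k+\varepsilon_k.$$
Put $s_k=\lambda_kp_k$, $x_{k+1}=x_k+s_k$ and $dm_k=-s_k^Tg_k$.

**Step 4.** Obtain $N_{k+1}'$ and $N_{k+1}^{\min}$ from Algorithm 2.

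In Algorithm 2, $\gamma:\mathbb N\to(0,1)$ is a function that increases to $1$.

**Algorithm 2**

**Step 1.** Start from $N=\max\{N_k,N_k^{\min}\}$. If $dm_k<\nu(x_k,N_k)$, raise $N$ by one while $dm_k<\nu(x_k,N)$. If $dm_k>\nu(x_k,N_k)$, lower $N$ by one while $dm_k>\nu(x_k,N)$ and $N>N_k^{\min}$.

**Step 2.** If $N<N_k$, reset $N=N_k$ unless
$$\left|\frac{f_N(x_k)-f_N(x_{k+1})}{f_{N_k}(x_k)-f_{N_k}(x_{k+1})}-1\right|<1-\frac N{N_k}.$$
Put $N_{k+1}'=N$.

**Step 3.** Suppose that $N\ne N_k$ has been used before, most recently starting at iteration $j$, and that
$$f_N(x_j)-f_N(x_{k+1})\le(k+1-j)\gamma(N)\nu(x_{k+1},N).$$
Then put $N_{k+1}^{\min}=N_k^{\min}+1$. Otherwise put $N_{k+1}^{\min}=N_k^{\min}$.

The increment of $N_k^{\min}$ is unspecified in [13], and we have taken it to be one.

Let $\zeta$ denote auxiliary random input independent of the sample. A rule for $\alpha_k$ is *nonanticipative* if $\alpha_k$ is a measurable function of $\zeta$ and of the samples $\xi^i$ with $i\le\max_{j\le k}N_j$. This function may depend on the problem, and in particular on $x^*$. All rules in this paper are nonanticipative.

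A *spectral* rule starts from any $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$ and then takes

$$h_k=\frac{s_{k-1}^Ty_{k-1}}{s_{k-1}^Ts_{k-1}},\qquad \alpha_k=\min\{\alpha_{\max},\max\{\alpha_{\min},1/h_k\}\}, \tag{5}$$

with $1/0=\infty$. We compare three choices of $y_{k-1}$.

**(I) Intersection.** $y_{k-1}=\nabla f_M(x_k)-\nabla f_M(x_{k-1})$, where $M=\min\{N_{k-1},N_k\}$.

**(D) Different samples.** $y_{k-1}=g_k-g_{k-1}$.

**(S) Small independent sample.** Let $\zeta=(\zeta^{k,i})$ be an array of independent copies of $\xi$, let $\theta=\sqrt2-1$, and put
$$m_k=\lceil\|g_k\|^{-2\theta}\rceil,\qquad y_{k-1}=\frac1{m_k}\sum_{i=1}^{m_k}\big(\nabla F(x_k,\zeta^{k,i})-\nabla F(x_{k-1},\zeta^{k,i})\big).$$

Rules (I) and (D) are those of [13]. There the coefficient is formed just before Step 1 of Algorithm 1, which makes no difference to the proofs below. The separate sample in (S) is borrowed from [9]. What matters here is its size.

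Put

$$e_k=x_k-x^*,\qquad L_k=\ln(1/\|e_k\|),\qquad W_k=N_0+\dots+N_k.$$

The point $x_k$ remains the latest iterate until at least $W_k$ sampled gradients have been evaluated. We therefore define the *work exponent* of a run by

$$\kappa=\limsup_{k\to\infty}\frac{\ln W_k}{L_k}.$$

Equivalently, $\kappa$ is the smallest exponent such that $\epsilon^{-\kappa-o(1)}$ sampled gradients bring the iterates permanently within distance $\epsilon$ of $x^*$.

**Lemma 3.1.** *Assume A1–A4. For every rule, a.s. the run is infinite, $N_k\to\infty$, $x_k\to x^*$, and*

$$c\,dm_k^{-2}\le N_{k+1}'\le N_k+C\,dm_k^{-2}. \tag{6}$$

*The constants in (6) do not depend on $\zeta$. For large $k$ we have $s_k=-\lambda_k\alpha_kg_k$ and $dm_k\asymp\|g_k\|^2\asymp\|s_k\|^2$.*

*Proof.* An endless loop in Step 1 of Algorithm 1 would give $x_k=x^*$ by (2), and then $S_N=0$ for all large $N$. This has probability zero by A3.

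The projection satisfies $p_k^Tg_k\le-\|p_k\|^2/\alpha_k$. Thus every $\lambda\le\min\{1,2(1-\eta)/(K\alpha_{\max})\}$ passes the line search. Consequently $\lambda_k\ge c$ and

$$0<c\|p_k\|^2\le dm_k\le\alpha_{\max}\|g_k\|^2. \tag{7}$$

In each branch of Algorithm 2, some $M$ with $N_0'\le M\le N_{k+1}'+1$ satisfies $\nu(x_k,M)\le dm_k$. Also $N_k^{\min}\le N_k+1$, and an upward search stops at the first size with $\nu\le dm_k$. Hence (4) gives (6).

That $N_k\to\infty$ is [13, Theorem 4.1]. We recall the argument, which does not involve the formula for $\alpha_k$. An eventually constant size would make $dm_k$ summable, contrary to (6). If $N_k^{\min}\to\infty$, we are done. Otherwise the lower bound is eventually constant. From then on, each return to a size $N$ lowers the bounded function $f_N$ by a fixed positive amount, so each size is used finitely often.

Now (2) gives $f(x_{k+1})\le f(x_k)-\eta\,dm_k+o(1)$. Fix $\epsilon>0$. By (2), (7) and compactness, $dm_k$ is bounded away from zero for those large $k$ with $f(x_k)\ge f(x^*)+\epsilon$. Therefore $\limsup f(x_k)\le f(x^*)+\epsilon$. It follows that $x_k\to x^*$ and $g_k\to0$, so the projection is eventually inactive. □

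## 4 Convergence theory

We first show that a run with $\kappa<4$ converges superlinearly, so that almost all samples in each iteration are new. The lower bounds follow from the randomness of these new samples. We then analyze the three spectral rules.

For $k\ge1$, define the predicted sample size and a slightly smaller integer by

$$\bar N_k=\left(\frac{z\sigma(x_{k-1})}{dm_{k-1}}\right)^2,\qquad \ell_k=\lfloor\bar N_k-\bar N_k^{2/3}\rfloor.$$

Let $R_0=N_0$ and $R_k=\max\{R_{k-1},N_k,\ell_k\}$. By induction, $R_k$ is a stopping time for the filtration generated by $\zeta,\xi^1,\ldots,\xi^N$. Let $\mathcal F_k$ be the $\sigma$-algebra at that time. A sequence is *predictable* if its $k$th term is $\mathcal F_{k-1}$-measurable. The sequences $x_k$, $\bar N_k$ and $\ell_k$ are predictable, and (6) gives $R_k\le CW_k$.

On the event $J_k=\{\ell_k-R_{k-1}\ge k^4\}$ put

$$Z_k=\frac{S_{\ell_k}-S_{R_{k-1}}}{\sqrt{\ell_k-R_{k-1}}},$$

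and put $Z_k=0$ elsewhere. This vector is $\mathcal F_k$-measurable. Given $\mathcal F_{k-1}$, it is a normalized sum of i.i.d. centered vectors on $J_k$. By the Berry–Esseen theorem, for predictable unit vectors $w_k$,

$$\sup_t\left|P(w_k^TZ_k\le t\mid\mathcal F_{k-1})-\Phi\Big(t\big/\sqrt{w_k^T\Sigma w_k}\Big)\right|\le Ck^{-2}\quad\text{on }J_k, \tag{8}$$

with a deterministic $C$. Let $a_k$ be predictable numbers. By (8), Chebyshev's inequality and the Borel–Cantelli lemma, a.s.

$$\|Z_k\|\le k,\qquad |w_k^TZ_k-a_k|\ge k^{-2} \tag{9}$$

for all large $k$ at which $J_k$ occurs.

The next lemma replaces the random sample size by its prediction, as in Anscombe [1]. Write $\delta_k=g_k-\nabla f(x_k)$.

**Lemma 4.1.** *Assume A1–A4, and let $w_k$ and $a_k$ be predictable unit vectors and numbers. A.s. on $\{\kappa<4\}$, the following hold for all large $k$.*

*(i) $0<\|e_{k+1}\|\le\|e_k\|^{1+c}$, $\ e_{k+1}=e_k-\alpha_kg_k$ and $\|g_k\|\asymp\|e_k\|$.*

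*(ii) The event $J_k$ occurs, $N_k\asymp\bar N_k\asymp\|e_{k-1}\|^{-4}$, and*
$$\delta_k=\bar N_k^{-1/2}\big(Z_k+O(\|e_{k-1}\|^c)\big)=O(k\|e_{k-1}\|^2).$$

*(iii) $|w_k^Tg_k-a_k|\ge ck^{-2}\|e_{k-1}\|^2$.*

*Moreover, on this event,*

$$\kappa=4\limsup_{k\to\infty}L_{k-1}/L_k. \tag{10}$$

*Proof.* Take $\kappa<\kappa'<4$ and put $r_k=\sup_{j\ge k}\|e_j\|$, which is positive because $s_k\ne0$. Since $W_k$ increases, $r_k\le W_k^{-1/\kappa'}$ for large $k$. Since $\|s_k\|\le2r_k$, Lemma 3.1 gives $W_{k+1}\ge cr_k^{-4}$. Hence

$$r_{k+1}\le Cr_k^{4/\kappa'}.$$

Thus eventually $r_{k+1}<r_k$, so $r_k=\|e_k\|$, and the first claim in (i) follows. In particular $L_k$ grows at least geometrically. Every positive power of $\|e_k\|$ therefore absorbs all powers of $k$ and $L_k$, a fact we use throughout.

We now have $\|g_k\|\asymp\|s_k\|\asymp\|e_k\|$. By A4, eventually $K\|p_k\|^2/2\le\varepsilon_k$, so $\lambda_k=1$. This proves (i).

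Next, $\bar N_k\asymp\|e_{k-1}\|^{-4}$ and $R_{k-1}/\bar N_k\le C\|e_{k-1}\|^{4-\kappa'}$. Hence $J_k$ occurs. By (6), the size $M=N_k'$ satisfies $M\asymp\bar N_k$ and results from an upward search, so

$$\nu(x_{k-1},M)\le dm_{k-1}<\nu(x_{k-1},M-1).$$

With (2), this gives $M=\bar N_k+O(\sqrt{\bar N_k\ln\bar N_k})$. Then (2) and (3) yield

$$S_M=\sqrt{\ell_k-R_{k-1}}\,Z_k+O\Big(\bar N_k^{2/5}+\sqrt{R_{k-1}\ln R_{k-1}}\Big).$$

The Hessian bound in (2) shows that

$$\nabla f_M(x_k)-\nabla f(x_k)=\frac{S_M}{M}+O\Big(\|e_k\|\sqrt{\tfrac{\ln M}{M}}\Big)=\bar N_k^{-1/2}\big(Z_k+O(\|e_{k-1}\|^c)\big).$$

Apply (9) with the predictable number $\bar N_k^{1/2}(a_k-w_k^T\nabla f(x_k))$ in place of $a_k$. This gives (iii) with $\nabla f_M(x_k)$ in place of $g_k$. The case $a_k=0$ shows that $\nabla f_M(x_k)\ne0$. Since $x_k$ is interior, Step 1 of Algorithm 1 leaves $N_k=M$, and (ii) and (iii) follow.

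Finally, $\ln W_k=4L_{k-1}+O(1)$, which gives (10). □

**Theorem 4.1.** *Assume A1–A4 and $n\ge2$. Let $H$ have $d$ distinct eigenvalues and put $D=\max\{d,2\}$. Every nonanticipative rule satisfies*

$$\kappa\ge2^{2-1/D}\ge2\sqrt2\quad\text{a.s.}$$

*Proof.* We may work on $\{\kappa<4\}$. Fix an orthonormal eigenbasis $v_1,\ldots,v_n$ of $H$. For $i<j$, let $P_{ij}$ be the orthogonal projection onto the span of $v_i$ and $v_j$. Choose a predictable unit vector $w_k$ in this plane that is orthogonal to $e_k$. Then $w_k^Te_{k+1}=-\alpha_kw_k^Tg_k$. Lemma 4.1(iii) gives, for all pairs and all large $k$,

$$\|P_{ij}e_{k+1}\|\ge ck^{-2}\|e_{k-1}\|^2. \tag{11}$$

By Lemma 4.1(i) and (ii),

$$e_{l+1}=(I-\alpha_lH)e_l+O(l\|e_{l-1}\|^2). \tag{12}$$

Therefore

$$e_{k+D-1}=\pi_k(H)e_{k+1}+O(k\|e_k\|^2),\qquad \pi_k(t)=\prod_{l=k+1}^{k+D-2}(1-\alpha_lt).$$

If $D=2$, then $\pi_k=1$. If $D>2$, each of the $d-2$ roots of $\pi_k$ is closer than half the smallest spectral gap to at most one eigenvalue. In both cases there are two basis vectors at whose eigenvalues $|\pi_k|\ge c$. Using (11) for this pair, we obtain

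$$\|e_{k+D-1}\|\ge ck^{-2}\|e_{k-1}\|^2.$$

Thus $L_{k+D-1}\le(2+o(1))L_{k-1}$. Consequently $\liminf L_k/L_{k-1}\le2^{1/D}$, and (10) completes the proof. □

Call a spectral rule *consistent* on a run if

$$h_k-\hat s_{k-1}^TH\hat s_{k-1}\to0. \tag{13}$$

This only asks that the quotient in (5) estimate the curvature along the last step with vanishing error.

**Theorem 4.2.** *Assume A1–A4, and suppose that $H$ is not a multiple of the identity. For every spectral rule, $\kappa\ge4$ a.s. on the event (13). For each of the rules (I), (D) and (S), $\kappa\ge4$ a.s.*

*Proof.* Necessarily $n\ge2$. Work on $\{\kappa<4\}$. By Lemma 4.1 and (11),

$$\|\delta_k\|\le Ck^3\|e_{k+1}\|\le\|e_k\|^{1+c}.$$

This implies (13) for (D). For (I), (13) follows from (2). For (S), it follows from Hoeffding's inequality and the Borel–Cantelli lemma, since eventually $m_k\ge k$. It remains to derive a contradiction from (13).

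The bound on $\delta_k$ gives $\|(I-\alpha_kH)e_k\|\le C\|e_k\|^{1+c}$. Hence $1/\alpha_k$ is within $C\|e_k\|^c$ of the spectrum of $H$. Since $\hat s_k=-\hat e_k+o(1)$, we also have $\hat s_k^TH\hat s_k=1/\alpha_k+o(1)$. By (13) and A4, the safeguards are eventually inactive and $1/\alpha_{k+1}-1/\alpha_k\to0$. The spectrum is finite, so a single eigenvalue $\mu$ satisfies

$$|1/\alpha_k-\mu|\le C\|e_k\|^c\quad\text{for all large }k.$$

Take a basis vector $v$ with eigenvalue $\mu'\ne\mu$, and put $u_k=v^Te_k$. By (12),

$$u_{l+1}=(1-\alpha_l\mu')u_l+O(l\|e_{l-1}\|^2),\qquad |1-\alpha_l\mu'|\ge c.$$

Lemma 4.1(i) provides a fixed $m$ such that $|u_{k+m}|\le\|e_{k-1}\|^2$ for large $k$. Solving the recursion backwards over $m$ steps gives $|u_k|\le Ck\|e_{k-1}\|^2$. Therefore

$$v^Tg_k-\mu u_k=(1/\alpha_k-\mu)u_k-u_{k+1}/\alpha_k=o(k^{-2}\|e_{k-1}\|^2).$$

This contradicts Lemma 4.1(iii), applied with $w_k=v$ and $a_k=\mu v^Te_k$ for each of the finitely many pairs $(v,\mu)$. □

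Thus a consistent choice of $y_k$ can bring the exponent below $4$ only if $H=\mu I$. This case includes all one-dimensional problems. We study it through recurrences for the logarithms of the errors, as is classical for secant methods, see Traub [16]. The recurrence for (D) requires the following lemma.

**Lemma 4.2.** *Let $\psi(p,q)=1+(2/p-1)/q$. If $\liminf q_k>1$ and*

$$q_k=\min\{\psi(q_{k-2},q_{k-1}),\,2/q_{k-1}\}+o(1),$$

*then $q_k\to\rho$.*

*Proof.* Let $a=\liminf q_k$ and $b=\limsup q_k$. Then $1<a\le b\le2/a<2$. On $(1,2)^2$, the function $\psi$ is strictly decreasing in each variable. The function $\phi(q)=\psi(q,q)$ satisfies $\phi(q)<2/q$ on $(1,2)$ and has the unique fixed point $\rho>4/3$. The recurrence gives $a\ge\phi(b)$, and hence $b\ge\rho$.

By compactness, a sequence of shifts of $(q_k)$ converges termwise to a sequence $(\bar q_j)_{j\in\mathbb Z}$ in $[a,b]$ that satisfies the recurrence exactly and has $\bar q_0=b$. Always $\bar q_j\ge\phi(b)$, and equality forces $\bar q_{j-1}=\bar q_{j-2}=b$.

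Suppose that $\bar q_j=b$, and put $p=\bar q_{j-2}$. If $\bar q_{j-1}=2/p$, then

$$b\le\psi(p,2/p)=2-p/2\le2-\phi(b)/2.$$

This says that $(b-1)(2b^2-b-2)\le0$, which is false for $b>4/3$. Hence $\bar q_{j-1}=\psi(\bar q_{j-3},p)\ge\psi(b,p)$, and

$$b\le\psi(p,\psi(b,p))=\frac{1+2/b}{p+2/b-1}.$$

This is equivalent to $p\le\phi(b)$. We have shown that

$$\bar q_j=b\quad\Longrightarrow\quad\bar q_{j-2}=\phi(b),\quad\bar q_{j-3}=\bar q_{j-4}=b.$$

Applying this at $j=0,-3,-4$ gives both $\bar q_{-6}=b$ and $\bar q_{-6}=\phi(b)$. Thus $b=\rho$ and $a\ge\phi(\rho)=\rho$. □

**Theorem 4.3.** *Assume A1–A4 and $H=\mu I$, with $n\ge1$.*

*(a) Under rule (D), a.s. either $\kappa\ge4$, or $L_{k+1}/L_k\to\rho$ and $\kappa=4/\rho=2.955\ldots$*

*(b) Under rule (I), $\kappa>2\sqrt2$ a.s. On $\{\kappa<4\}$ we have $L_{k+2}/L_k\to2$ a.s.*

*Proof.* Work on $\{\kappa<4\}$. Lemma 4.1 gives

$$e_{k+1}=(1-\mu\alpha_k)e_k-\alpha_k\delta_k+O(\|e_k\|^2), \tag{14}$$

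and part (iii) with $a_k=0$ gives

$$\|e_{k-2}\|^2\le Ck^2\|e_{k-1}\|. \tag{15}$$

By (5) and A4, $|1-\mu\alpha_k|\asymp\min\{1,|h_k-\mu|\}$.

(a) Write $a_k\approx b_k$ if $|\ln(a_k/b_k)|=O(\ln k)$. Under (D),

$$h_k-\mu=\frac{\hat s_{k-1}^T(\delta_k-\delta_{k-1})}{\|s_{k-1}\|}+O(\|e_{k-1}\|).$$

Here $\hat s_{k-1}=-\hat e_{k-1}+O(\|e_{k-1}\|^c)$, and $\hat e_{k-1}$ is $\mathcal F_{k-2}$-measurable. Parts (ii) and (iii) of Lemma 4.1 therefore give $|\hat s_{k-1}^T\delta_{k-1}|\approx\|e_{k-2}\|^2$. This term dominates the others. In view of (15),

$$|1-\mu\alpha_k|\approx\|e_{k-2}\|^2/\|e_{k-1}\|. \tag{16}$$

We next exclude cancellation in (14). Define predictable $h_k'$ and $\alpha_k'$ by using $\nabla f(x_k)-g_{k-1}$ in place of $y_{k-1}$ in (5). Both $h_k$ and $h_k'$ equal $1/\alpha_{k-1}+o(1)$, and they differ by at most $\|\delta_k\|/\|s_{k-1}\|$. Thus $|\alpha_k-\alpha_k'|\le Ck\|e_{k-1}\|$, and

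$$e_{k+1}=e_k-\alpha_k'g_k+O(k\|e_{k-1}\|\|e_k\|).$$

Lemma 4.1(iii), with a fixed unit vector $w$ and $a_k=w^Te_k/\alpha_k'$, now gives $\|e_{k+1}\|\ge ck^{-2}\|e_{k-1}\|^2$. Together with (14) and (16), this shows that

$$\|e_{k+1}\|\approx\max\left\{\frac{\|e_k\|\,\|e_{k-2}\|^2}{\|e_{k-1}\|},\ \|e_{k-1}\|^2\right\}.$$

Equivalently,

$$L_{k+1}=\min\{L_k-L_{k-1}+2L_{k-2},\ 2L_{k-1}\}+O(\ln k).$$

Dividing by $L_k$, we see that Lemma 4.2 applies to $q_k=L_{k+1}/L_k$. Then (10) gives $\kappa=4/\rho$.

(b) Under (I), (2) and (15) give

$$|h_k-\mu|\le C\Big(\|e_{k-1}\|+\sqrt{\ln N_{k-1}/N_{k-1}}\Big)\le Ck^2L_{k-1}^{1/2}\|e_{k-1}\|.$$

Hence $\alpha_k\to1/\mu$, and the first term in (14) is $O(\|e_{k-1}\|^{2+c})$. Also

$$\bar N_k^{-1/2}=(1+o(1))\frac{\mu\|e_{k-1}\|^2}{z\sigma(x^*)}.$$

Put $X_k=\ln(z\sigma(x^*)/\|Z_k\|)$ if $J_k$ occurs and $k^{-2}\le\|Z_k\|\le k$, and put $X_k=0$ otherwise. By (9), (14) and Lemma 4.1(ii),

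$$L_{k+1}=2L_{k-1}+X_k+o(1),\qquad X_k=O(\ln k). \tag{17}$$

So $2^{-k/2}L_k$ has finite limits $\Lambda_0$ and $\Lambda_1$ along even and odd $k$. Both are positive because $L_k/\ln k\to\infty$. By (10),

$$\kappa=2\sqrt2\,\max\{\Lambda_0/\Lambda_1,\ \Lambda_1/\Lambda_0\}.$$

It remains to prove that $B=\{\kappa<4,\ \Lambda_0=\Lambda_1\}$ is a null event. Put $U_k=L_{k+1}-\sqrt2L_k$, or $U_k=0$ if one of the two errors vanishes. This variable is $\mathcal F_k$-measurable, and (17) reads

$$U_k+\sqrt2\,U_{k-1}=X_k+o(1).$$

On $B$ we have $U_k=o(2^{k/2})$. Solving backwards gives, for large $k$,

$$|U_k|\le1+Y_k,\qquad Y_k=\sum_{j\ge1}2^{-j/2}|X_{k+j}|. \tag{18}$$

By (8) and Chebyshev's inequality, on $J_k$,

$$P\big(|\ln\|Z_k\||>t\mid\mathcal F_{k-1}\big)\le C(e^{-t}+k^{-2}).$$

Integration over $0\le t\le2\ln k$ bounds $\mathbb E[|X_k|\mid\mathcal F_{k-1}]$ by a deterministic constant. Hence $\mathbb E[Y_k\mid\mathcal F_k]\le C_0$ for a deterministic $C_0$.

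On the other hand, (8) and the conditional Borel–Cantelli lemma show that $\|Z_k\|$ is a.s. unbounded on $B$. So are $X_k$ and $U_k$. Let $B_m$ be the part of $B$ on which (18) holds for all $k\ge m$. For $A>0$, let $\tau$ be the first $k\ge m$ with $|U_k|\ge A+1$. This is a stopping time, and

$$P(B_m)\le P(\tau<\infty,\ Y_\tau\ge A)\le C_0/A.$$

Letting $A\to\infty$ and taking the union over $m$ gives $P(B)=0$. □

We now show that the exponent $2\sqrt2$ can be attained. This requires the size of the curvature sample to affect the accuracy of $h_k$.

**Assumption A5.** For every unit vector $v$, the variable $v^T\nabla^2F(x^*,\xi)v$ has positive variance.

**Theorem 4.4.** *Assume A1–A5 and $H=\mu I$, with $n\ge1$. Under rule (S), a.s.*

$$L_{k+1}/L_k\to\sqrt2,\qquad \kappa=2\sqrt2,\qquad m_k=N_k^{1-1/\sqrt2+o(1)}.$$

*The exponent is unchanged if all evaluations of $F$ and $\nabla F$ are counted.*

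*Proof.* We condition on the main sample, so that the constants in (2) and (6) are fixed. Conditional probabilities at iteration $k$ refer to the earlier rows of $\zeta$, which determine $x_{k-1}$, $x_k$, $g_k$ and $m_k$. Put

$$G_k=\ln(1/\|g_k\|),\qquad M_k=\min\{G_{k-1},G_k\}.$$

Lemma 3.1 gives $M_k\to\infty$.

We first establish superlinear convergence. Suppose that $M_k\ge M^*$, where $M^*$ is a large constant. By (6) and (7), $N_k\ge c\|g_{k-1}\|^{-4}$. Hence (2), strong convexity and $\|s_{k-1}\|\le\alpha_{\max}\|g_{k-1}\|$ give

$$\|\delta_k\|\le CG_{k-1}\|g_{k-1}\|^2,\qquad \|e_{k-1}\|+\|e_k\|\le C(\|g_{k-1}\|+\|g_k\|). \tag{19}$$

Conditionally, $h_k$ is the average of the $m_k$ bounded i.i.d. variables

$$\int_0^1\hat s_{k-1}^T\nabla^2F(x_{k-1}+ts_{k-1},\zeta^{k,i})\,\hat s_{k-1}\,dt.$$

Their mean is $\mu+O(\|g_{k-1}\|+\|g_k\|)$. Their variance is at least $c$, by A5 and compactness of the unit sphere.

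Call $k$ *bad* if $h_k$ differs from this mean by more than $G_km_k^{-1/2}$. The conditional probability of this is at most $2\exp(-cG_k^2)$. If $k$ is not bad, then

$$|h_k-\mu|\le G_k\|g_k\|^\theta+C(\|g_{k-1}\|+\|g_k\|).$$

For $M^*$ large, the safeguards and the projection are then inactive. The unit step is accepted, because $\mu\alpha_k$ is close to $1$, $\nabla^2f_{N_k}$ is close to $\mu I$ along the step, and $\eta<1/2$. Taylor's formula gives

$$g_{k+1}=(1-\mu\alpha_k)g_k-\delta_k+\delta_{k+1}+O\big(\|g_k\|(\|g_{k-1}\|+\|g_k\|)\big).$$

Here $\|\delta_{k+1}\|\le CG_k\|g_k\|^2$, as in (19). Since $1+\theta=\sqrt2$,

$$\|g_{k+1}\|\le C\big(G_k\|g_k\|^{\sqrt2}+G_{k-1}\|g_{k-1}\|^2\big). \tag{20}$$

In particular, $G_{k+1}\ge\frac43M_k$ if $M^*$ is large.

For $M\ge M^*$, let $\tau$ be the first index with $M_\tau\ge M$. It is a.s. finite. Until a bad index occurs, $M_{\tau+j}\ge(4/3)^{\lfloor j/2\rfloor}M$. The probability of a bad index at or after $\tau$ is therefore at most

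$$\sum_{j\ge0}2\exp\big(-c(4/3)^{2\lfloor j/2\rfloor}M^2\big),$$

which tends to zero as $M\to\infty$. Thus a.s. only finitely many indices are bad. Hence (20) holds eventually, and $G_k$ grows at least geometrically.

We next show that no step is much faster than order $\sqrt2$. By strong convexity, the function $\alpha\mapsto\hat g_k^T\nabla f(x_k-\alpha g_k)$ has derivative at most $-c\|g_k\|$. So the values $\alpha\in[\alpha_{\min},\alpha_{\max}]$ for which

$$\|\nabla f(x_k-\alpha g_k)\|\le k^{-2}\|g_k\|^{\sqrt2}$$

have reciprocals in an interval of length $Ck^{-2}\|g_k\|^\theta$. This interval is determined before row $k$ of $\zeta$ is drawn. By the Berry–Esseen theorem, $h_k$ lies in it with conditional probability at most $C(k^{-2}+m_k^{-1/2})$.

Apply the Borel–Cantelli lemma to the indices with $M_k\ge M^*$ and $m_k\ge k^4$, which include all large $k$. We obtain $\|\nabla f(x_{k+1})\|>k^{-2}\|g_k\|^{\sqrt2}$ eventually. The sampling error at size $N_{k+1}'$ is only $O(G_k\|g_k\|^2)$. Therefore $N_{k+1}=N_{k+1}'$ and

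$$G_{k+1}\le\sqrt2\,G_k+O(\ln k). \tag{21}$$

Put $\Gamma_k=2^{-k/2}G_k$. By (21), its positive increments are summable, so $\Gamma_k$ has a finite limit $\Gamma\ge0$. In particular $\ln G_k=O(k)$, and (20) gives

$$\min\{\Gamma_{k+1},\Gamma_k\}\ge\min\{\Gamma_k,\Gamma_{k-1}\}-Ck2^{-k/2}.$$

Summing, we get $\Gamma\ge2^{-k/2}(M_k-Ck)$, which is positive for large $k$. Thus $G_k\sim\Gamma2^{k/2}$.

By (19), $\delta_k=o(\|g_k\|)$, so $L_k\sim G_k$. By (6), both $\ln N_k$ and $\ln W_k$ are asymptotic to $4G_{k-1}\sim2\sqrt2\,G_k$. Since $\ln m_k\sim2\theta G_k$, the three assertions follow.

Finally, the number of line search trials is bounded, Algorithm 2 needs $O(N_{k-1}+N_k)$ evaluations to produce $N_k'$, and $m_k=o(N_k)$. The total work needed to obtain $x_{k+1}$ is therefore $O(W_k)$. □

**Remark 1.** The exponent $\kappa$ measures the error at every budget. One can instead look only at the moments when an iteration has just ended. Let $H=\mu I$ and $\kappa<4$. Theorems 4.3 and 4.4 then give $\|e_{k+1}\|=W_k^{-1/2+o(1)}$ for (I), and also for (S) under A5. For (D) they give $\|e_{k+1}\|=W_k^{-\rho^2/4+o(1)}$, where $\rho^2/4=0.457\ldots$ By this second criterion the preference for (I) over (D) in [13] is justified.

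**Remark 2.** The obstruction in Theorem 4.1 comes from the sample size rule. With a small constant step, the exact projected gradient map is a contraction with some factor $\chi<1$. If $N_k=\lceil r^k\rceil$ with $1<r<\chi^{-2}$, then (2) gives $\|e_{k+1}\|\le\chi\|e_k\|+C\sqrt k\,r^{-k/2}$, so $\kappa\le2$. This is the known efficiency of geometric schedules [8, 14].

## 5 An example

Consider linear least squares,

$$F(x,\xi)=\tfrac12(a^Tx-b)^2,\qquad \xi=(a,b),\qquad b=a^Tx^*+\omega.$$

Let $a=Qu$, where $Q$ is a positive diagonal matrix and $u$ is uniform on $[-\sqrt3,\sqrt3]^n$. Let $\omega$ be independent of $u$ and uniform on $[-1,1]$. Take a box $\Omega$ with $x^*$ in its interior, take $N_0'\ge n+2$, and choose parameters satisfying A4.

Then $H=Q^2$ and $\Sigma=Q^2/3$, and A1, A2 and A5 hold. If $\hat\sigma(x,N_0')=0$ for some $x$, then all initial residuals $a_i^Tx-b_i$ have the same absolute value. For each pattern of signs, this places $(b_i)$ in a subspace of $\mathbb R^{N_0'}$ of dimension at most $n+1$. Given the $a_i$, that has probability zero. Thus A3 holds as well.

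For $Q=I$ and $n\ge2$, rule (S) has exponent $2\sqrt2$, no nonanticipative rule does better, and both rules of [13] do strictly worse. If $Q$ is not a multiple of $I$, all three spectral rules have exponent at least $4$. If $Q$ has ten distinct diagonal entries, every nonanticipative rule has exponent greater than $3.73$.

## 6 Conclusions

For the problems of Section 2 in dimension at least two, $2\sqrt2$ is the smallest work exponent that the sample size rule of [13] can achieve through the choice of the coefficient. This answers the question of the best sample for $y_k$ in terms of that exponent. If the Hessian is not a multiple of the identity, no consistent choice gets below $4$. If it is a multiple of the identity and A5 holds, an independent sample of size about $N_k^{0.293}$ is optimal, and the two much larger samples of [13] are not.

The results are asymptotic and concern interior solutions. We have not shown that the bounds for Hessians with several eigenvalues are attained. We have also not determined the probability of the alternative $\kappa\ge4$ for rules (I) and (D) in Theorem 4.3. Neither point affects the comparisons with rule (S).
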